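# Density matrix exponentiation from a single branch

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lloyd, Mohseni and Rebentrost showed that partial swaps with $O(t^2/\epsilon)$ copies of an unknown state $\rho$ implement $e^{-i\rho t}$ to accuracy $\epsilon$. The usual proof expands two quantum channels over a short time step and adds up the errors of the steps. This note gives a proof with no expansion and no sum over steps. We purify the copies and keep only the branch in which they come out unchanged. That branch is an explicit function of $\rho$, and one scalar derivative bounds its error. The result is a diamond distance of at most $t^2/n$ for every time $t$ and every number of copies $n$. The constant is the best possible for the protocol, and the same argument covers the controlled evolution used in quantum principal component analysis.

&nbsp;

Density matrix exponentiation is the use of copies of a $d$-dimensional state $\rho$ as a program for the unitary $e^{-i\rho t}$. The main theorem of Lloyd, Mohseni and Rebentrost [1] is that $O(t^2/\epsilon)$ copies suffice for accuracy $\epsilon$, whatever the dimension. Their principal component algorithm follows by phase estimation. Their argument matches one partial swap to the ideal evolution at first order and then appeals to Suzuki–Trotter theory. Kimmel et al. [2] formulated the result in diamond distance and proved that its scaling is optimal. Detailed non-asymptotic proofs were given by Wei et al. [3] and by Go et al. [4], who obtain error $4t^2/n$ from $n>t$ copies. Senge [5] has recently reported that about $t^2/\epsilon+3t$ copies suffice. The proofs in [1–4] follow the mixed state of the target from one step to the next, whereas here we compute a single component of the final state vector. We first prove the theorem, with $\lceil t^2/\epsilon\rceil$ copies. We then recover the exponentiation of non-sparse matrices and the principal component algorithm. Last, we compare the proof with earlier work, show that its constant is sharp, and treat the difference of two states.

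Let a $d$-dimensional target and an arbitrary reference system be in a joint state $\sigma$, and let $S$ swap the target with a copy of $\rho$. For each of $n$ copies in turn, apply $e^{-iSt/n}$ and discard the copy. Call the resulting state $\sigma_n$, and let $U=e^{-i\rho t}$ act on the target. The theorem is the following. *For all $\rho$ and $\sigma$, all real $t$ and all $n\ge1$,*

$$
\tfrac12\big\|\sigma_n-U\sigma U^\dagger\big\|_1\le \frac{t^2}{n}. \tag{1}
$$

Because the reference is arbitrary, this is a bound on the normalized diamond distance.

To prove (1), enlarge the reference so that $\sigma=|\psi\rangle\langle\psi|$. Write $\rho=\sum_j r_j|\chi_j\rangle\langle\chi_j|$ and regard each copy as the first half of $|\Omega\rangle=\sum_j\sqrt{r_j}\,|\chi_j\rangle|j\rangle$. (The protocol never touches the second half.) The swap sends $|\chi_k\rangle|\Omega\rangle$ to $\sum_j\sqrt{r_j}\,|\chi_j\rangle|\chi_k\rangle|j\rangle$, and applying $\langle\Omega|$ to the last two registers leaves $r_k|\chi_k\rangle$. Thus $\langle\Omega|S|\Omega\rangle=\rho$, and since $S^2=1$,

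$$
K:=\langle\Omega|e^{-iSt/n}|\Omega\rangle=\cos(t/n)-i\rho\sin(t/n). \tag{2}
$$

Each gate meets a different copy. So in the branch where all $n$ purified copies are still in $|\Omega\rangle$, the target and reference are left in the unnormalized state $K^n|\psi\rangle$.

Both $K^n$ and $U$ are functions of $\rho$, so we compare them at an eigenvalue $r$. Put $z(s)=\cos(s/n)-ir\sin(s/n)$. Then $|z|\le1$ and $irz+nz'=-(1-r^2)\sin(s/n)$, so

$$
\Big|\frac{d}{ds}\big(e^{irs}z^n\big)\Big|=(1-r^2)\,|\sin(s/n)|\,|z|^{n-1}\le\frac{|s|}{n}.
$$

Integrating from $0$ to $t$ gives $|e^{irt}z(t)^n-1|\le t^2/2n$. In operator norm, therefore,

$$
\|K^n-U\|\le \frac{t^2}{2n}. \tag{3}
$$

Now let $\Pi$ be any projector on the target and reference, and put $a=\|\Pi U\psi\|$ and $b=\|\Pi K^n\psi\|$. Both are at most $1$, and by (3) they differ by at most $t^2/2n$. The ideal probability of the outcome $\Pi$ is $a^2$. Its actual probability is at least $b^2$, because $b^2$ is the probability of obtaining $\Pi$ *and* finding every copy in $|\Omega\rangle$. Hence

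$$
{\rm tr}\,\Pi\big(U\sigma U^\dagger-\sigma_n\big)\le a^2-b^2\le 2|a-b|\le\frac{t^2}{n}. \tag{4}
$$

The maximum of the left side over $\Pi$ is the trace distance. This completes the proof of (1). ∎

The evolution time may also be held in a quantum register. Let $T$ be a Hermitian operator on the reference, use the gates $e^{-iT\otimes S/n}$, and put $U=e^{-iT\otimes\rho}$. On the eigenspace of $T$ with eigenvalue $\tau$, equations (2) and (3) hold with $\tau$ in place of $t$. Thus $\|K^n-U\|\le\|T\|^2/2n$, and (4) bounds the error by $\|T\|^2/n$. Taking $T=t|1\rangle\langle1|$ gives controlled-$e^{-i\rho t}$ with no additional copies.

Each partial swap takes $O(\log d)$ gates. Apply a Hadamard gate to an ancilla in $|0\rangle$, let the ancilla control $S$ qubit by qubit, and apply a second Hadamard gate. The Pauli operator $Z$ of the ancilla now records the eigenvalue of $S$. Apply $e^{-iZt/n}$, or $e^{-iT\otimes Z/n}$, and undo the first three operations. The whole protocol for $e^{-i\rho t}$ therefore uses $n=\lceil t^2/\epsilon\rceil$ copies and $O(n\log d)$ gates.

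The first application in [1] is to a positive matrix $X=A^\dagger A$ of unit trace, which need not be sparse. The first register of $\sum_{j,k}\overline{A_{kj}}\,|j\rangle|k\rangle$ has density matrix $X$. Suppose, as in [1], that quantum access to $A$ prepares this state in time $O(\log d)$. Then (1) implements $e^{-iXt}$ to accuracy $\epsilon$ in time $O(\lceil t^2/\epsilon\rceil\log d)$.

Principal component analysis takes one use of the controlled form of (1). For completeness we include the standard phase estimation calculation, with a sine-shaped clock state as in [6]. Let $M\ge2$ be a power of two and prepare the clock in

$$
\sum_{k=0}^{M-1}c_k|k\rangle,\qquad c_k=\sqrt{2/M}\,\sin(\pi k/M).
$$

Up to single-qubit phases, this is the Fourier transform of a superposition of the clock states $|0\rangle$ and $|1\rangle$, so it takes $O(\log^2M)$ gates. Apply $e^{-iT\otimes\rho}$ with $T=\sum_k k|k\rangle\langle k|$. Then measure the clock in the Fourier basis $M^{-1/2}\sum_ke^{-ik\theta}|k\rangle$, where $\theta$ runs over the multiples of $2\pi/M$ in $(-\pi,\pi]$.

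If the target is $|\chi_j\rangle$, it is unchanged, and the outcome $\theta$ has amplitude $f_j(\theta)=M^{-1/2}\sum_kc_ke^{ik(\theta-r_j)}$. Since $c_0=c_M=0$, multiplying by $1-e^{i(\theta-r_j)}$ replaces the coefficients by $c_k-c_{k-1}$ for $1\le k\le M$. Parseval's identity gives

$$
\sum_\theta\big|1-e^{i(\theta-r_j)}\big|^2\,|f_j(\theta)|^2=\sum_{k=1}^M(c_k-c_{k-1})^2\le\frac{2\pi^2}{M^2}.
$$

For $|x|\le\pi+1$ we have $|x|\le3|1-e^{ix}|$. So $\theta$ estimates $r_j$ with root-mean-square error below $14/M$. When the target is one more copy of $\rho$, the ideal output is

$$
\sum_j r_j|\chi_j\rangle\langle\chi_j|\otimes\sum_\theta|f_j(\theta)|^2\,|\theta\rangle\langle\theta|. \tag{5}
$$

Each eigenvector appears with its own weight, next to an estimate of that weight. For $0<\epsilon,\eta<1$, let $M$ be the least power of two with $M\ge14/\epsilon$, so that the estimates have root-mean-square error at most $\epsilon$. Since $\|T\|<M$, partial swaps with $n=\lceil M^2/\eta\rceil$ copies produce (5) to within trace distance $\eta$, using $O(n\log(dM))$ gates. The choice $\eta=\epsilon$ gives the $O(1/\epsilon^3)$ copies of [1]. Constant $\eta$ gives $O(1/\epsilon^2)$; compare Appendix D of [2].

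The simplest complete earlier proof that we know is that of Go et al. [4]. It computes the channel of one partial swap in the presence of a reference, expands the ideal channel in nested commutators, and bounds the difference term by term in trace norm. It then applies a subadditivity lemma for the diamond distance. Taylor's formula with remainder can shorten the expansion, but one must still estimate two superoperators and carry their errors through $n$ steps. The proof of (1) never computes the channel, and it needs no commutators, trace-norm estimates or subadditivity. It also puts no restriction on the step size. (We know the result in [5] only through its summary, and make no comparison with its proof.)

The ingredients used above have precedents. The identity $\langle\Omega|S|\Omega\rangle=\rho$ is Low and Chuang's encoding of a purified density matrix [7]. Their algorithm needs a circuit that prepares the purification, while here it appears only in the analysis. The convergence of $K^n$ to $U$ is an instance of quantum Zeno dynamics [8]. Rajabzadeh Dizaji et al. [9] simulate Hamiltonians by projecting an ancilla in this way, and bound the projected evolution by Taylor expansion and telescoping. Step (4) is a counterpart of the mixing lemma of Campbell and Hastings [10]. In the form given by Chen, Huang, Kueng and Tropp [11], that lemma bounds the normalized diamond error of a random unitary $V$ by $2\|U-\mathbb EV\|$. None of these results is assumed here. Our contribution is to combine these ideas so that the theorem of [1] reduces to one scalar derivative.

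Ignoring the other branches costs nothing at leading order. Suppose there is no reference and $\sigma$ commutes with $\rho$. The cross terms of a partial swap then cancel, and one step sends $\sigma$ to $\sigma\cos^2(t/n)+\rho\sin^2(t/n)$. Therefore

$$
\sigma_n-U\sigma U^\dagger=\big(1-\cos^{2n}(t/n)\big)(\rho-\sigma). \tag{6}
$$

For orthogonal pure states the trace distance is $1-\cos^{2n}(t/n)$, which is asymptotic to $t^2/n$ as $n\to\infty$. So the constant in (1) cannot be lowered at any $t\ne0$. Other protocols can gain at most a constant factor: for $\epsilon\le1/6$ and $t\ge6\pi\epsilon$, every protocol needs $\Omega(t^2/\epsilon)$ copies [2, Theorem 5].

Equation (6) also corrects an intermediate estimate in the arXiv text of [1], namely $n=O(t^2\epsilon^{-1}|\rho-\sigma|^2)$. Take $t=1$, commuting qubit states at distance $\delta\to0$, and $\epsilon=\delta^2$. That estimate would keep $n$ bounded, but then (6) makes the error of order $\delta$. The estimate does hold with the first power of the trace norm. Write $\sigma-\rho=\frac12\|\sigma-\rho\|_1(\alpha-\beta)$ for two states $\alpha$ and $\beta$. The actual and ideal evolutions both fix $\rho$, so applying (1) to $\alpha$ and $\beta$ bounds the error on $\sigma$ by $\|\sigma-\rho\|_1\,t^2/n$.

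The state discrimination procedure of [1] calls for evolution under the difference of two states $\rho_0$ and $\rho_1$. Following [2], use copies of

$$
\tfrac12\big(|0\rangle\langle0|\otimes\rho_0+|1\rangle\langle1|\otimes\rho_1\big)
$$

and replace $S$ by $Z\otimes S$, where $Z$ acts on the label qubit. This operator again squares to $1$. Its expectation in a purified copy is $(\rho_0-\rho_1)/2$, whose eigenvalues lie in $[-1,1]$. These are the only properties used in (2)–(4). Running the protocol for time $2t$ thus implements $e^{-i(\rho_0-\rho_1)t}$, with or without a control, to within $4t^2/n$.

*Discussion:* The final vector of target, reference and purified copies can lie at a distance of order $|t|/\sqrt n$ from the ideal one. Comparing the two vectors directly would give only $n=O(t^2/\epsilon^2)$. Apart from a term of norm at most $t^2/2n$, however, their difference lies in branches where some copy has changed. A measurement of the target and reference cannot make those branches interfere with the unchanged one, so they can only add probability to an outcome. A lower bound on the probability of every outcome already bounds the trace distance, which is why the single operator $(\cos(t/n)-i\rho\sin(t/n))^n$ is enough.

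&nbsp;
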